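# THE EXACT BANDWIDTH THRESHOLD FOR UNIFORM CONVERGENCE OF THE NADARAYA-WATSON ESTIMATE WITH A NON-INTEGRABLE KERNEL

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Kernel regression, non-integrable kernels, strong uniform consistency, necessary and sufficient conditions, scan statistics. *AMS subject classifications:* Primary 62G08; secondary 62G20, 60F15.

## ABSTRACT

Consider the Nadaraya-Watson estimate of a bounded continuous regression function on a compact set in $\mathbb R^d$ with nonempty interior. The bandwidth $h_n$ tends to $0$. The kernel is nonnegative, bounded and radially nonincreasing, and its integral $V(u)$ over the ball of radius $u$ is slowly varying, possibly unbounded. Suppose that the design has a bounded density and satisfies Devroye's lower mass condition, and that the errors are nondegenerate, independent of the design, and have a moment of order greater than one. We give necessary and sufficient conditions for weak and for strong uniform consistency. For bounded, normal and Laplace errors they read

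$$nh_n^d\,V(1/h_n)\,\{\log(e+V(1/h_n))\}^{1-\alpha}/\log n\to\infty,$$

with $\alpha=0,\frac12$ and $1$ respectively. Thus $nh_n^d/\log n\to\infty$ is not necessary, and uniform consistency can hold while $nh_n^d\to0$. For these errors and continuous positive densities we also find the exact almost sure size of the stochastic error, from the new threshold up to $nh_n^d=o(\log n)$. An example shows that the factor involving $\alpha$ can be lost when the density is unbounded.

## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $\mu$ be the law of $X$. The estimate of $m(x)=E\{Y\mid X=x\}$ due to Nadaraya (1964) and Watson (1964) is

$$m_n(x)=\sum_{i=1}^nY_iK_i(x)\Big/\sum_{i=1}^nK_i(x),\qquad K_i(x)=K((x-X_i)/h_n),\tag{1}$$

where $0/0=0$ and

$$h_n\to0 .\tag{2}$$

For a compact set $A$, with the essential supremum taken under $\mu$, we ask how small $h_n$ may be if

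$$\Delta_n=\operatorname*{ess\,sup}_A|m_n-m|\to0\quad a.s.\tag{3}$$

Devroye (1978) proved (3) for errors with exponential tails and finitely valued kernels $K(x)=L(\|x\|)$, assuming a lower bound on the mass of small balls and

$$nh_n^d/\log n\to\infty .\tag{4}$$

Under the stronger requirement $nh_n^{2d}/\log n\to\infty$ he covered every bounded nonincreasing $L$ with $L(0+)>0$ and

$$u^dL(u)\to0\quad\text{as }u\to\infty .\tag{5}$$

He pointed out that (5) admits non-integrable kernels, his example for $d=1$ being

$$L(u)=1/(1+u\log(1+u)).\tag{6}$$

For the usual integrable kernels, (4) has proved to be the right condition. Its necessity goes back to Collomb (1979); see also Einmahl and Mason (2005). Einmahl and Mason (2000) obtained exact rates above this threshold, and Maumy and Varron (2010) studied the breakdown when $nh_n^d$ is of order $\log n$. Non-integrable kernels appear in the pointwise theory of Greblicki, Krzyżak and Pawlak (1984). They also appear in the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998) and its variants (Barzilai, Kornowski and Shamir, 2025), which interpolate the data and so cannot converge uniformly in the presence of noise.

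We show that non-integrable kernels move the threshold, and we locate it exactly. For bounded design densities and independent errors, the new threshold distinguishes error laws that (4) treats alike. With the kernel (6), for instance, (3) is equivalent to

$$nh_n\,\log\log n\,(\log\log\log n)^{1-\alpha}/\log n\to\infty,$$

where $\alpha$ is $0$ for bounded, $\frac12$ for normal and $1$ for Laplace errors. We also determine how far a choice of kernel can improve Devroye's theorems. Over his whole class of designs and exponentially tailed errors, some kernel obeying (5) gives (3) if and only if $nh_n^d\to\infty$.

The reason is that these kernels are square integrable. Their tails enlarge the denominator of (1) but add little to the fluctuations of the numerator, a mechanism also at work in the Hilbert kernel estimate. Below (4), the largest fluctuations come from tight clusters of design points with errors of one sign. The size of the largest cluster is known from the theory of scan statistics (Penrose, 2003; McDiarmid and Müller, 2011). The balance between the number and the size of the summands has counterparts in Mason (1989) and Latała (1997). Our lower bounds use the second moment method of detection theory (Ingster and Suslina, 2003).

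## 2. MAIN RESULTS

Throughout, (2) holds, $A$ is compact, and $m$ is bounded and continuous on the support of $\mu$. The norm is an $\ell_p$ norm, with $p$ a positive integer or $\infty$. The closed ball $S(x,r)$ has volume $vr^d$. Put $\xi=Y-m(X)$, $\xi_i=Y_i-m(X_i)$, and

$$V(u)=\int_{S(0,u)}K,\qquad V_n=V(1/h_n),\qquad l_n=\log(e+V_n),$$

$$\lambda_n=nh_n^d,\qquad N_n=\lambda_nV_n,\qquad s_n=(\log n)/\lambda_n .$$

**CONDITION 1.** *(i) $K(x)=L(\|x\|)$, where $L\ge0$ is nonincreasing and $L(0)=L(0+)=1$.*

*(ii) $u^dL(u)/V(u)\to0$ as $u\to\infty$.*

Given (i), part (ii) says that $V$ is slowly varying. It follows from (5), and it also holds for $L(u)=\min(1,u^{-d})$. The next condition is Devroye's.

**CONDITION 2.** *For some $a,b>0$, $\mu(S(x,r))\ge avr^d$ whenever $x\in A$ and $0<r\le b$.*

**CONDITION 3.** *The set $A$ has nonempty interior and $X$ has a bounded density $f$. The error $\xi$ is independent of $X$, is not almost surely zero, and has $E|\xi|^q<\infty$ for some $q>1$.*

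The error law enters through

$$Q(y)=\inf\{t\ge0:P\{|\xi|>t\}\le e^{-y}\},\qquad \Gamma_n=\sup_{0<y\le\log n}\frac{Q(y)}{y+l_n}.$$

**THEOREM 1.** *Let Conditions 1, 2 and 3 hold. Then $\Delta_n\to0$ in probability if and only if*

$$(\Gamma_n\log n)/N_n\to0\tag{7}$$

*and*

$$nP\{|\xi|>\varepsilon N_n\}\to0\quad\text{for all }\varepsilon>0 .\tag{8}$$

*Moreover, (3) holds if and only if (7) holds and*

$$\sum_{i=1}^\infty P\{|\xi|>\varepsilon\inf_{n\ge i}N_n\}<\infty\quad\text{for all }\varepsilon>0 .\tag{9}$$

No monotonicity of $\{h_n\}$ is assumed. Conditions (8) and (9) exclude a single large error, and (7) excludes a cluster of smaller ones. For light tails only the clusters matter. Suppose that

$$Q(y)\sim\sigma y^\alpha\quad\text{as }y\to\infty,\qquad \sigma>0,\quad 0\le\alpha\le1 .\tag{10}$$

Every nondegenerate bounded error satisfies (10) with $\alpha=0$ and $\sigma=\operatorname{ess\,sup}|\xi|$. The standard normal law has $\alpha=\frac12$ and $\sigma=\sqrt2$. The density $e^{-|t|}/2$ has $\alpha=\sigma=1$.

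**COROLLARY.** *Under Conditions 1, 2, 3 and (10), convergence of $\Delta_n$ to $0$, whether in probability or almost surely, is equivalent to*

$$N_n\,l_n^{1-\alpha}/\log n\to\infty .\tag{11}$$

For integrable $K$ this is (4). For the kernel (6), $V(u)\sim2\log\log u$, which gives the condition displayed in Section 1. The gain is more than a rescaling of the bandwidth. The expected denominator of (1) is of order $N_n$, and (11) allows $N_n=o(\log n)$ whenever $K$ is not integrable and $\alpha<1$.

We next describe the error below the classical threshold. Let $\bar m_n$ be (1) with $m(X_i)$ in place of $Y_i$. With $0^0=1$, put

$$c_\alpha=\alpha^\alpha(1-\alpha)^{1-\alpha},\qquad J_n=\frac{\log n}{\log s_n},\qquad B_n=\frac{\sigma c_\alpha\log n}{(\log s_n)^{1-\alpha}} .$$

**THEOREM 2.** *Let Conditions 1, 3 and (10) hold. Let $A$ be the closure of its interior, let $f$ be continuous and positive on a neighbourhood of $A$, and put $f_*=\min_Af$. If $nh_n^d=o(\log n)$ and $B_n=O(N_n)$, then almost surely $\sup_A|\bar m_n-m|\to0$ and*

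$$\operatorname*{ess\,sup}_A|m_n-\bar m_n|\sim\frac{B_n}{f_*N_n+J_n}.\tag{12}$$

The kernel enters (12) only through $V_n$. Take for example $d=1$, $L(u)=\min(1,1/u)$ and $h_n=1/n$. The right-hand side of (12) is then asymptotic to

$$\frac1{2f_*\log\log n},\qquad\frac1{2f_*\sqrt{2\log\log n}},\qquad\frac1{2f_*}$$

for random signs, standard normal errors and standard Laplace errors respectively.

We now drop Condition 3. Devroye's *uniformly generalized Gaussian* observations are those for which there are constants $C,\theta_0>0$ with

$$E\{e^{\theta\xi}\mid X\}\le e^{C\theta^2}\quad a.s.,\qquad|\theta|\le\theta_0 .\tag{13}$$

**THEOREM 3.** *Let Condition 1 hold.*

*(a) If $N_n/\log n\to\infty$, then (3) holds whenever Condition 2 and (13) hold.*

*(b) Suppose that $N_n/\log n\not\to\infty$. Then there is a design density on $A=[0,1]^d$, at least $\frac12$ on $A$ and in $L_r$ for every finite $r$, for which $\Delta_n$ does not tend to $0$ in probability when $m=0$ and the error is as in Condition 3.*

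Part (a) is obtained by integrating Devroye's union bound over the level sets of $K$, and we claim no novelty for it when $K$ is integrable. Part (b) shows that the factor $l_n^{1-\alpha}$ in (11) is lost if boundedness of $f$ is weakened to integrability of all its powers.

Given $\{h_n\}$, call a kernel *universal* if (3) holds for every $A$ and every distribution satisfying Condition 2 and (13).

**THEOREM 4.** *Let $\{h_n\}$ satisfy (2).*

*(a) A universal kernel satisfying Condition 1(i) and (5) exists if and only if $nh_n^d\to\infty$.*

*(b) Fix $A$ and a distribution satisfying Conditions 2, 3 and (10). A kernel that satisfies Condition 1(i) and (5) and yields (3) exists if and only if*

$$nh_n^d(\log\log n)^{1-\alpha}\to\infty .$$

*(c) If (5) is relaxed to Condition 1(ii), the criterion in both (a) and (b) becomes $\liminf\log(nh_n^d)/\log n\ge0$.*

Finally, Condition 1(ii) cannot be weakened unless the bandwidths drop abruptly.

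**THEOREM 5.** *Let Condition 1(i) hold and let $\liminf h_{n+1}/h_n>0$. Let $X$ be uniform on $A=S(0,1)$ and let $Y=(\|X\|-\frac12)_+$. If $\Delta_n\to0$ in probability, then Condition 1(ii) holds.*

*Note.* The proof of Theorem 5 exhibits a bias at least of order $u^dL(u)/V(u)$, where $u=2/h_n$. For the non-integrable kernels used as examples above, this decays only logarithmically. The wider range of bandwidths is therefore paid for in speed of convergence.

## 3. PROOFS

We write $g_n(x)=\sum_{i\le n}K_i(x)$ and sometimes $h$ for $h_n$. The letters $c,C$ denote positive constants that do not depend on $n$. Under Condition 2, $A$ lies in the support of $\mu$, and compactness gives

$$\omega(\delta)=\sup\{|m(z)-m(x)|:x\in A,\ z\in\operatorname{supp}\mu,\ \|z-x\|\le\delta\}\to0\quad\text{as }\delta\to0 .$$

The variable $|\xi|$ is distributed as $Q(W)$, with $W$ standard exponential, and

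$$P\{|\xi|>Q(y)\}\le e^{-y}\le P\{|\xi|\ge Q(y)\}.$$

Fix $\eta_0>0$ with $L(\eta_0)\ge\frac12$. When $\xi$ is nondegenerate, fix $y_0>0$ with $Q(y_0)>0$.

**LEMMA 1.** *Condition 1 has the following consequences.*

*(a) $V$ is slowly varying and $\log V(u)=o(\log u)$. For all $u>0$, $V(u)\le Cu^{d/2}$ and $L(u)\le Cu^{-d+1/4}$.*

*(b) $nL(\delta/h_n)=o(N_n)$ for each $\delta>0$.*

*(c) If $\mu$ has a density at most $F$ on $S(x,\delta)$, then $Eg_n(x)\le(F+o(1))N_n$, uniformly in such $x$.*

*(d) If $\lambda_nV_n^2\to\infty$, then $h_n^{-d}\le n^{1+o(1)}$ and $l_n=o(\log n)$. This applies whenever $N_nl_n\to\infty$.*

*Proof.* Almost everywhere, $uV'(u)/V(u)=dvu^dL(u)/V(u)$, and this tends to $0$. Integration gives the first two assertions of (a). The other two follow from these, from $L\le1$, and from $vu^dL(u)\le V(u)\le vu^d$.

For (b), write $nL(\delta/h)=\lambda_n\delta^{-d}(\delta/h)^dL(\delta/h)=o(\lambda_nV(\delta/h))$. For (c), use $Eg_n(x)\le F\lambda_nV(\delta/h)+nL(\delta/h)$.

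In (d), eventually $h^{-d}\le nV_n^2=nh^{-o(1)}$, which gives both conclusions. The last sentence holds because $V_n\ge c$, and hence $l_n\le CV_n$. Q.E.D.

For $0<t<1$ the set $\{K>t\}$ is an open or closed ball about $0$, of radius $\rho(t)$ say. We have

$$K=\int_0^1I_{\{K>t\}}\,dt,\qquad V(u)=v\int_0^1\min(\rho(t),u)^d\,dt,\qquad\rho(t)\le Ct^{-1/(d-1/4)}.\tag{14}$$

Below (4), some balls of radius $h_n$ may be empty. The next lemma shows that the denominator does not suffer.

**LEMMA 2.** *Let Conditions 1 and 2 hold, and let $s_n=o(V_n^2)$. Then almost surely*

$$\liminf_n\,\inf_Ag_n/N_n\ge a\qquad\text{and}\qquad\sup_A|\bar m_n-m|\to0 .$$

*Proof.* Define $u_n$ by $u_n^d=V_n\sqrt{s_n}$, and let $r_n=u_nh_n$. Then

$$nr_n^d/\log n=V_n/\sqrt{s_n}\to\infty,\qquad V(u_n)\le CV_n^{1/2}s_n^{1/4}=o(V_n).$$

Fix $0<\varepsilon<\frac14$, and take an $\varepsilon r_n$-net in $A$ with $O(n)$ points. Consider the $O(n^2)$ balls centred on the net whose radii are multiples of $\varepsilon r_n$ in $[r_n/2,b]$. By the Chernoff bound, each contains fewer than $1-\varepsilon$ times its expected number of design points with probability at most $\exp(-cnr_n^d)$. Almost surely, for large $n$, this happens to none of them.

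An open ball with centre in $A$ and radius $r\in[r_n,b]$ contains one of these balls with radius at least $(1-2\varepsilon)r$. Put $a'=(1-2\varepsilon)^{d+1}a$. It follows that, for every $\rho>0$, an open ball with centre in $A$ and radius $\rho h$ contains at least

$$a'\lambda_nv\{\min(\rho,b/h)^d-\min(\rho,u_n)^d\}$$

design points. By (14),

$$\inf_Ag_n\ge a'\lambda_n\{V(b/h)-V(u_n)\}=(a'+o(1))N_n .$$

This proves the first assertion. The second follows from Lemma 1(b) and the inequality $|\bar m_n-m|\le\omega(\delta)+CnL(\delta/h)/g_n$ on $A$. Q.E.D.

The following inequality averages over the design as well as the errors, and so takes account of the rarity of clusters. Let $\psi(z)=e^z-1-z$.

**LEMMA 3.** *Let Condition 1 hold and let $X$ have a bounded density $f$. Let $\zeta,\zeta_1,\ldots,\zeta_n$ be independent, identically distributed, integrable, and independent of the design. Put $T_n(x)=\sum_i\zeta_iK_i(x)$. For $\theta,t>0$ and $\eta,h_n\in(0,1]$,*

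$$P\{\sup_A|T_n-ET_n|>t\}\le C(\eta h_n)^{-d}\exp\big[-\theta t+C\lambda_n\{\eta\theta E|\zeta|+E\psi(\theta|\zeta|)\}\big],$$

*where $C$ depends only on $K$, $A$ and $\sup f$.*

*Proof.* Cover $A$ by $C(\eta h)^{-d}$ balls of radius $\eta h$. For one of them, with centre $z$, put

$$K^+=L((\|z-X\|/h-\eta)_+),\qquad K^-=L(\|z-X\|/h+\eta).$$

Lemma 1(a) gives $E(K^+)^2\le Ch^d$. Since $\int_0^1\rho(t)^{d-1}dt<\infty$ by (14), we also have

$$E(K^+-K^-)\le Ch^d\int_0^1\{(\rho(t)+\eta)^d-(\rho(t)-\eta)_+^d\}\,dt\le C\eta h^d .$$

Let $Z=\zeta_+K^+-\zeta_-K^-$, and define $Z_i$ likewise from $(X_i,\zeta_i)$. For $x$ in the ball,

$$0\le Z-\zeta K((x-X)/h)\le|\zeta|(K^+-K^-),$$

and so

$$T_n(x)-ET_n(x)\le\sum_i(Z_i-EZ_i)+C\lambda_n\eta E|\zeta| .$$

Now $|Z|\le|\zeta|K^+$ and $K^+\le1$. The power series of $\psi$ therefore gives $\psi(\theta Z)\le(K^+)^2\psi(\theta|\zeta|)$, whence

$$Ee^{\theta(Z-EZ)}\le\exp\{E\psi(\theta Z)\}\le\exp\{Ch^dE\psi(\theta|\zeta|)\}.$$

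Apply Markov's inequality, repeat with $-\zeta$, and sum over the cover. Q.E.D.

For the lower bounds we show that a cluster can be inserted into the sample with little change in its law.

**LEMMA 4.** *Let $P$ be the law of the sample of size $n$. Let $D_1,\ldots,D_M$ be disjoint Borel subsets of $\mathbb R^d\times\mathbb R$ with $\pi_k=P\{(X,Y)\in D_k\}\ge\pi>0$, and let $1\le j\le n$. Choose $k\le M$ and a $j$-element set $I\subset\{1,\ldots,n\}$ uniformly and independently. Draw the observations independently, conditioning those indexed by $I$ to lie in $D_k$. The resulting law $P^*$ satisfies, for every event $H$,*

$$|P^*(H)-P(H)|^2\le M^{-1}\{1+j/(n\pi)\}^j .\tag{15}$$

*Proof.* The density $\Lambda=dP^*/dP$ is the average over $(k,I)$ of

$$\Lambda_{k,I}=\pi_k^{-j}\prod_{i\in I}I_{D_k}(X_i,Y_i).$$

If $k\ne k'$, then $E\Lambda_{k,I}\Lambda_{k',I'}$ is $0$ or $1$. If $k=k'$, it equals

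$$\pi_k^{-|I\cap I'|}\le\sum_{R\subset I\cap I'}\pi^{-|R|}.$$

A given $R\subset I$ lies in a uniformly chosen $I'$ with probability at most $(j/n)^{|R|}$. So the last sum has average at most $\{1+j/(n\pi)\}^j$. Hence $E\Lambda^2-1$ is at most the right-hand side of (15), and the Cauchy-Schwarz inequality completes the proof. Q.E.D.

**LEMMA 5.** *Let Conditions 1 and 2 hold, let the error be as in Condition 3, and let $N_n\to\infty$. Fix $C_0$, and put $A_n=\{x\in A:Eg_n(x)\le C_0N_n\}$.*

*(a) Uniformly in $x\in A_n$ and $I\subset\{1,\ldots,n\}$,*

$$E\Big|\sum_{i\notin I}(Y_i-m(x))K_i(x)\Big|=o(N_n).$$

*(b) Fix $\varepsilon>0$. Suppose that, for each $n$ in a subsequence, $A_n$ contains $M$ disjoint cubes of diameter $\eta_0h_n$ and $\mu$-measure at least $\nu>0$. Suppose also that $y>0$ and an integer $1\le j\le N_n$ satisfy $jQ(y)\ge\varepsilon N_n$. Here $M,\nu,y,j$ may depend on $n$. If*

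$$M^{-1}\{1+2je^y/(n\nu)\}^j\to0\tag{16}$$

*along the subsequence, then $\Delta_n$ does not tend to $0$ in probability.*

*Proof.* (a) First,

$$E\sum_i|m(X_i)-m(x)|K_i(x)\le C_0\omega(\delta)N_n+CnL(\delta/h)$$

for every $\delta>0$, so the left-hand side is $o(N_n)$. Next, we may assume $q\le2$. Independent centred variables satisfy $E|\sum Z_i|^q\le2\sum E|Z_i|^q$ (von Bahr and Esseen, 1965). Since $K^q\le K$, this gives $E|\sum_{i\notin I}\xi_iK_i(x)|\le CN_n^{1/q}=o(N_n)$.

(b) One of the events $\xi\ge Q(y)$ and $\xi\le-Q(y)$ has probability at least $e^{-y}/2$. Let $D_k$ be the set on which this event occurs and $X$ lies in the $k$-th cube. Note that $j\le N_n=o(n)$. By Lemma 4 and (16), it suffices to work under $P^*$.

Given $k$ and $I$, draw $x$ from $\mu$ conditioned on the $k$-th cube, independently of the sample. Then $|m_n(x)-m(x)|\le\Delta_n$ almost surely. For $i\in I$ we have $K_i(x)\ge\frac12$, so that

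$$\Big|\sum_{i\in I}(Y_i-m(x))K_i(x)\Big|\ge jQ(y)/2-j\omega(\eta_0h)\ge(\varepsilon/2-o(1))N_n .$$

The other observations have their original law. By (a), their contribution is $o(N_n)$ in probability. By Markov's inequality, $g_n(x)\le(1+2C_0)N_n$ with probability at least $\frac12$. Thus

$$P^*\{\Delta_n\ge\varepsilon/(4+8C_0)\}\ge\tfrac12-o(1).\qquad\text{Q.E.D.}$$

*Proof of Theorem 1: sufficiency.* Each of (8) and (9) forces $N_n\to\infty$. Condition (8) gives $\max_{i\le n}|\xi_i|/N_n\to0$ in probability. By the Borel-Cantelli lemma, (9) gives the same limit almost surely.

We have $\Gamma_n\ge Q(y_0)/(y_0+l_n)\ge c/V_n$. So (7) implies $s_n=o(V_n^2)$, and Lemma 2 applies. Fix $0<\varepsilon<1$, put $\zeta_i=\xi_iI_{\{|\xi_i|\le\varepsilon N_n\}}$, and form $T_n$ as in Lemma 3. It remains to find $C_1$, not depending on $\varepsilon$, such that

$$\limsup_n\,\sup_A|T_n|/N_n\le C_1\varepsilon\quad a.s.\tag{17}$$

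Since $E\zeta\to E\xi=0$, Lemma 1(c) gives $\sup_A|ET_n|=o(N_n)$.

Put $q'=q/(q-1)$, $\kappa=1/(2q')$ and $\theta=\kappa\log n/(\varepsilon N_n)$. By (7), $\theta\Gamma_n\le\kappa$ for large $n$. Representing $|\xi|$ as $Q(W)$, we obtain

$$\theta|\zeta|\le\kappa(W+l_n).\tag{18}$$

Indeed, this follows from the definition of $\Gamma_n$ when $W\le\log n$, and from the truncation when $W>\log n$. Since $\psi(z)\le z(e^z-1)$ for $z\ge0$, Hölder's inequality gives

$$E\psi(\theta|\zeta|)\le\theta\,\|\xi\|_q\,\|e^{\theta|\zeta|}-1\|_{q'} .$$

The last norm is $o(V_n)$. If $K$ is not integrable, then $V_n\to\infty$, and (18) bounds the norm by $2(e+V_n)^\kappa$, where $\kappa<\frac12$. If $K$ is integrable, then $l_n$ is bounded and $\Gamma_n\ge c$. In that case $\theta\to0$ by (7), and the norm tends to $0$ by (18) and dominated convergence.

Take $\eta=\varepsilon$ and $t=C_1\varepsilon N_n$ in Lemma 3. Since $\lambda_n\le CN_n$, the exponent there is at most

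$$-\theta N_n\{(C_1-C)\varepsilon-o(1)\}=-\{\kappa(C_1-C)-o(1)\}\log n,$$

with $C$ independent of $\varepsilon$. By Lemma 1(d), $h_n^{-d}\le n^2$ for large $n$. The probabilities are therefore summable if $C_1=C+4/\kappa$, and (17) follows.

*Proof of Theorem 1: necessity.* Assume that $\Delta_n\to0$ in probability. By Condition 2 and Lebesgue's differentiation theorem, $f\ge a$ almost everywhere on $A$. By Lemma 1(c), there is a $C_0$ with $Eg_n(x)\le C_0N_n$ for all $x$ and all large $n$. Fix a closed cube $G$ in the interior of $A$.

*Step 1: $N_n\to\infty$.* Let $U$ be uniform on $S(0,1)$ and independent of the data. For $i\le n$ put $x=X_i+\eta_0h_nU$, so that $K_i(x)\ge\frac12$. For large $n$, we have $|m_n(x)-m(x)|\le\Delta_n$ almost surely on $\{X_i\in G\}$. The event

$$H_{i,n}=\{X_i\in G,\ g_n(x)\le1+2C_0N_n\}$$

has probability at least $\mu(G)/2$. On it, $m_n(x)-m(x)$ is an affine function of $\xi_i$ with slope at least $1/(2+4C_0N_n)$. The event, the slope and the intercept are jointly independent of $\xi_i$.

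Since $\xi$ is not constant, $\inf_zP\{|\xi-z|>\delta\}>0$ for some $\delta>0$. A bounded subsequence of $\{N_n\}$ would thus contradict our assumption.

*Step 2: conditions (8) and (9).* Fix $\varepsilon>0$, and add to $H_{i,n}$ the requirement

$$\Big|\sum_{k\ne i}(Y_k-m(x))K_k(x)\Big|\le\varepsilon N_n/8 .$$

The new event is still independent of $\xi_i$. By Lemma 5(a), applied conditionally on $(X_i,U)$, its probability is at least $c_*=\mu(G)/4$ for large $n$. If it occurs and $|\xi_i|>\varepsilon N_n$, then, for large $n$,

$$\Delta_n\ge\varepsilon'=\varepsilon/(4+8C_0).$$

Take finitely many distinct indices $i$, and for each a large nonrandom time $n(i)\ge i$. Suppose that $\Sigma=\sum_iP\{|\xi|>\varepsilon N_{n(i)}\}\le c_*$. Bonferroni's inequality and the independence of the $\xi_i$ give

$$P\{\max_i\Delta_{n(i)}\ge\varepsilon'\}\ge c_*\Sigma-\Sigma^2/2\ge c_*\Sigma/2 .\tag{19}$$

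By Step 1, the individual terms of $\Sigma$ tend to $0$ as the times grow.

Suppose that (8) fails for this $\varepsilon$. Along a subsequence, take all $n(i)=n$ and choose the number of indices so that $\Sigma$ stays between a positive constant and $c_*$. Then (19) contradicts convergence in probability. Hence (8) holds.

Suppose that (9) fails for this $\varepsilon$. Let $n(i)$ minimize $N_n$ over $n\ge i$. There are blocks of indices, arbitrarily far out, with $c_*/2\le\Sigma\le c_*$. By (19), $P\{\sup_{n\ge k}\Delta_n\ge\varepsilon'\}\ge c_*^2/4$ for every $k$. Hence (3) implies (9).

*Step 3: condition (7).* If (7) fails, there are $\varepsilon>0$ and, along a subsequence, numbers $y_n\le\log n$ with

$$Q(y_n)\log n\ge\varepsilon N_n(y_n+l_n).\tag{20}$$

As $l_n\ge1$, we may assume $y_n\ge y_0$ after reducing $\varepsilon$. Condition (8) gives $Q(\log n)=o(N_n)$, so (20) forces $y_n+l_n=o(\log n)$. Markov's inequality gives $Q(y)\le e^yE|\xi|$. Using (20) again, we get $N_n\le n^{o(1)}$, and therefore

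$$h^{-d}=nV_n/N_n\ge n^{1-o(1)} .$$

The cube $G$ thus contains $M\ge n^{1-o(1)}$ disjoint cubes of diameter $\eta_0h$, each of measure at least $\nu=ch^d$. For a constant $\gamma>0$ put

$$j=\lfloor\min\{N_n,\ \gamma\log n/(y_n+l_n)\}\rfloor .$$

Then $j\to\infty$, and by (20), $jQ(y_n)\ge\frac12\min\{Q(y_0),\gamma\varepsilon\}N_n$. Since $j\le N_n$,

$$1+2je^{y_n}/(n\nu)\le1+CV_ne^{y_n}\le\exp\{C_2(y_n+l_n)\},$$

where $C_2$ does not depend on $\gamma$. With $\gamma=1/(2C_2)$, the $j$-th power of the left-hand side is at most $n^{1/2}$. So (16) holds, and Lemma 5(b) gives a contradiction. Q.E.D.

*Proof of the Corollary.* Consistency implies $N_n\to\infty$, and (11) implies $N_nl_n\to\infty$. In either case $l_n=o(\log n)$ by Lemma 1(d).

By (10), $Q(y)\le C(y+l_n)^\alpha$ for all $y$, so $\Gamma_n\le Cl_n^{\alpha-1}$. Taking $y=y_0+l_n$ gives $\Gamma_n\ge cl_n^{\alpha-1}$. Hence (7) is equivalent to (11).

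Finally, (11) implies $N_n/(\log n)^\alpha\to\infty$. For large $i$ we then have $\varepsilon\inf_{n\ge i}N_n\ge Q(2\log i)$, so that the $i$-th term of (9) is at most $i^{-2}$. Q.E.D.

*Proof of Theorem 2.* We have $s_n\to\infty$ and $J_n=O(B_n)=O(N_n)$, so $s_n/\log s_n=O(V_n)$. Hence $V_n\to\infty$ and $s_n=o(V_n^2)$. Lemma 1(d) now gives $\log s_n=o(\log n)$, and so

$$h_n^{-d}=n^{1+o(1)},\qquad J_n\to\infty,\qquad\lambda_n=o(J_n).$$

Condition 2 holds for every $a<f_*$, so the assertion about $\bar m_n$ follows from Lemma 2.

*Step 1: a tail bound.* Let $\zeta$ be $\xi$ or $|\xi|$, and form $T_n$ with any fixed kernel satisfying Condition 1. We claim that, for fixed $z>1$,

$$P\{\sup_A|T_n-ET_n|>zB_n\}\le n^{1-z+o(1)} .\tag{21}$$

Fix $0<\varepsilon<1$ and put $\theta=(1-\varepsilon)(\log n)/B_n$. For some $y_1$ we have $Q(y)\le(1+\varepsilon)\sigma(y+y_1)^\alpha$ for all $y$. The weighted arithmetic-geometric mean inequality states that $y^\alpha l^{1-\alpha}\le c_\alpha(y+l)$ for $y,l>0$. Therefore

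$$\theta Q(W)\le(1-\varepsilon^2)(W+y_1+\log s_n).$$

It follows that $\lambda_nEe^{\theta|\xi|}\le C\lambda_ns_n^{1-\varepsilon^2}=o(\log n)$. Lemma 3 with $\eta=1$ bounds the probability in (21) by $n^{1-(1-\varepsilon)z+o(1)}$. As $\varepsilon$ is arbitrary, (21) follows.

The same calculation with $\alpha=0$ and $\sigma=1$ proves (21) for $\zeta=1$, with $J_n$ in place of $B_n$. The only facts about the bandwidth used here are $s_n\to\infty$ and $h_n^{-d}=n^{1+o(1)}$.

*Step 2: splitting the kernel.* Fix $0<\tau<1/12$. Write $K=K'+K''$, where $K'=\min(K,\tau)$, and split $K_i$ correspondingly. Then $K''$ is at most the indicator of $S(0,\rho(\tau))$. That indicator and $K'/\tau$ both satisfy Condition 1, and $\int_{S(0,u)}K'=V(u)-O(1)\sim V(u)$.

Apply Lemma 2, and (21) with $z=3$, to $K'/\tau$. Almost surely, for large $n$ and all $x\in A$,

$$\Big|\sum_i\xi_iK_i'(x)\Big|\le3\tau B_n,\qquad(1-\tau)f_*N_n\le\sum_iK_i'(x)\le Eg_n(x)+3\tau J_n .\tag{22}$$

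In the same sense,

$$\sum_i|\xi_i|K_i''(x)\le(1+\tau)B_n,\qquad\sum_iK_i''(x)\le(1+\tau)J_n .\tag{23}$$

To prove (23), replace $K''$ by the indicator, and round $n$ and $h_n$ upwards to integer powers of two, $n'$ and $h'$. This can only increase the sums, and their expectations are then $O(\lambda_n)=o(J_n)$. Rounding changes $s_n$ by a bounded factor, so the values $B',J'$ computed from $(n',h')$ are asymptotic to $B_n,J_n$.

By Step 1, for large $n$, the probability that the enlarged sums exceed $(1+\tau/2)B'$ or $(1+\tau/2)J'$ somewhere on $A$ is at most $(n')^{-\tau/4}$. Each $n'$ occurs with $O(\log n')$ values of $h'$. The probabilities are therefore summable over the distinct pairs $(n',h')$, which proves (23).

*Step 3: the upper bound.* If $\alpha>0$, then $J_n=o(B_n)=o(N_n)$, and (22) and (23) give

$$\sup_A|m_n-\bar m_n|\le\frac{(1+4\tau)B_n}{(1-\tau)f_*N_n}.$$

If $\alpha=0$, then $|\xi|\le\sigma$ and $B_n=\sigma J_n$. With $w=\sum_iK_i''(x)$,

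$$|m_n(x)-\bar m_n(x)|\le\frac{3\tau B_n}{(1-\tau)f_*N_n}+\frac{\sigma w}{(1-\tau)f_*N_n+w}.$$

The last term increases with $w$, and $w\le(1+\tau)J_n=O(N_n)$. In both cases the ratio of the two sides of (12) has upper limit at most $1+C\tau$, with $C$ independent of $\tau$.

*Step 4: the lower bound.* Choose a closed cube $G\subset A$ such that $f\le(1+\tau)f_*$ on a neighbourhood of $G$. By Lemma 1(c), (22) and (23), almost surely for large $n$,

$$\sup_Gg_n\le(1+4\tau)(f_*N_n+J_n).\tag{24}$$

Choose $\eta>0$ with $L(\eta)\ge1-\tau$. Since $\sup_{\beta>0}\beta^\alpha/(1+\beta)=c_\alpha$, we can choose $\beta>0$ with $\beta^\alpha/(1+\beta)\ge(1-\tau)c_\alpha$. Put

$$y=\beta\log s_n,\qquad j=\lfloor(1-\tau)J_n/(1+\beta)\rfloor .$$

By (10), $jQ(y)\ge\{(1-\tau)^2-o(1)\}B_n$.

The cube $G$ contains $M=n^{1+o(1)}$ disjoint cubes of diameter $\eta h$. Define the sets $D_k$ from them as in the proof of Lemma 5(b). We may take $n\pi\ge c\lambda_ns_n^{-\beta}$, and $j=o(\log n)=o(\lambda_ns_n)$. Hence

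$$\{1+j/(n\pi)\}^j\le(Cs_n^{1+\beta})^j\le n^{1-\tau+o(1)} .$$

Under $P^*$ some $D_k$ always contains $j$ observations. By Lemma 4, the same is true under $P$, except with probability at most $n^{-\tau/2+o(1)}$.

Apply this with $n$ and $h_n$ rounded downwards to powers of two, and sum over the distinct pairs as in Step 2. Almost surely, for large $n$, some cube in $G$ of positive diameter at most $\eta h_n$ contains design points whose errors share one sign and have total modulus at least $(1-2\tau)B_n$.

For $x$ in that cube, these points have $K_i''(x)\ge1-2\tau$. The first inequality in (23) limits the possible cancellation by the other points. Together with (22), it gives

$$\Big|\sum_i\xi_iK_i(x)\Big|\ge\{2(1-2\tau)^2-(1+\tau)-3\tau\}B_n\ge(1-12\tau)B_n .$$

The cube has positive $\mu$-measure. Divide by (24), and let $\tau\to0$ along a sequence. Q.E.D.

*Proof of Theorem 3.* (a) By Lemma 2 of Devroye (1978), there is a $t=t(p,d)$ such that closed balls cut at most $(2n)^t$ subsets out of any $n$ points. Open balls produce no further nonempty subsets. Given the design, (13) shows that for each index set $I$ and $0<\theta\le\theta_0$,

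$$P\Big\{\Big|\sum_{i\in I}\xi_i\Big|>C\theta|I|+z/\theta\ \Big|\ X_1,\ldots,X_n\Big\}\le2e^{-z}.$$

Take $z=(t+2)\log(2n)$ and sum over the sets cut out by balls. Almost surely, for large $n$, none of these events occurs. Integrating over the level sets in (14), we obtain for all $x$

$$\Big|\sum_i\xi_iK_i(x)\Big|\le C\theta g_n(x)+(t+2)\theta^{-1}\log(2n).$$

Lemma 2 applies because $s_n=o(V_n)$. Thus $\limsup\Delta_n\le C\theta$ almost surely, and $\theta$ is arbitrarily small.

(b) If $N_n\not\to\infty$, the uniform density will do, by Theorem 1. Otherwise choose a subsequence on which $N_n=O(\log n)$. On it, $h_n^{-d}=n^{1+o(1)}$ and $V_n=n^{o(1)}$, by Lemma 1(d) and the identity $h_n^{-d}=nV_n/N_n$.

Take closed cubes $G_1,G_2,\ldots$ in $A$ such that each $G_k$ is at a distance $\delta_k>0$ from the union of the others. For each $k$ we select a term $n=n_k>n_{k-1}$ of the subsequence. Place in $G_k$ a grid of $M=\lceil n^{1/4}\rceil$ small cubes of diameter $\eta_0h_n$, at mutual distances at least $b_kn^{-1/(4d)}$, where $b_k>0$ depends only on $G_k$. Spread mass $N_n/n$ uniformly over each small cube, and call the resulting function $f_k$. Its height is $CV_n$.

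Choose $n=n_k$ so large that

$$\|f_k\|_{L_k}\le2^{-k-1},\qquad nL(\delta_k/h_n)\le N_n,\qquad ML(b_kn^{-1/(4d)}/h_n)\le1 .\tag{25}$$

The first requirement can be met because $\int f_k^k=(CV_n)^{k-1}MN_n/n\to0$. The second follows from Lemma 1(b). For the third, Lemma 1(a) bounds the left-hand side by $n^{1/4-9/16+o(1)}$.

Let $f=c_0+\sum_kf_k$ on $A$, where $c_0$ makes $f$ a probability density. The first part of (25) shows that $\frac12\le c_0\le1$ and that $f\in L_r$ for every finite $r$. In particular, Condition 2 holds.

Let $n=n_k$, and let $x$ lie in one of the small cubes in $G_k$. The constant $c_0$ contributes at most $(1+o(1))N_n$ to $Eg_n(x)$. The cube containing $x$ contributes at most $N_n$. By (25), so do the other small cubes in $G_k$ taken together, and so do all the $f_{k'}$ with $k'\ne k$. Hence $Eg_n(x)\le5N_n$ for large $k$.

Apply Lemma 5(b) with $\nu=N_n/n$, $y=y_0$ and $j=\lfloor\gamma N_n\rfloor$, where $0<\gamma\le1$. The expression in (16) is at most $n^{-1/4}(1+2e^{y_0})^{\gamma N_n}$. This tends to $0$ if $\gamma$ is small enough. Q.E.D.

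*Proof of Theorem 4.* By Theorem 3, with random signs as errors in part (b), a kernel satisfying Condition 1 is universal exactly when (11) holds with $\alpha=1$. In view of the Corollary, every part of the theorem asks when (11) can be achieved.

Suppose that (11) holds. Lemma 1(d) gives $V_n=n^{o(1)}$, and hence $\lambda_n\ge n^{-o(1)}$. This is the necessity in (c). If (5) also holds, then $V(u)=o(\log u)$, so that $V_n=o(\log n)$ and $l_n=O(\log\log n)$. Now (11) yields

$$w_n=\lambda_n(\log\log n)^{1-\alpha}\to\infty,$$

which is the necessity in (a) and (b).

For sufficiency we may ignore those $n$ with $\lambda_n\ge\sqrt n$, since (11) is automatic along them. For the others, $1/h_n\ge n^{1/(2d)}$. Given numbers $\beta_n\ge0$, $n\ge16$, that tend to $0$, define $\phi=1$ on $[0,1]$ and

$$\phi(u)=\min\big(1,\sup\{\beta_n:1/h_n\ge u\}\big),\qquad u>1 .$$

Then $\phi$ decreases to $0$, and $\phi(1/h_n)\ge\beta_n$ for large $n$.

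If $w_n\to\infty$, take $\beta_n=\min(w_n,\log n)^{-1/2}$ and $L(u)=\phi(u)\min(1,u^{-d})$. This kernel satisfies Condition 1(i) and (5), and

$$V_n\ge c\beta_n\log n\ge c\sqrt{\log n}.$$

Thus $l_n\ge c\log\log n$, and the left-hand side of (11) is at least $c\beta_nw_n\to\infty$.

If $\lambda_n\ge n^{-o(1)}$, take $\beta_n=2d\,[\log\{(\log n)^2/\lambda_n\}]_+/\log n$. Let $L=1$ on $[0,1]$ and

$$L(u)=u^{-d}\exp\int_1^u\frac{\phi(r)}r\,dr,\qquad u>1 .$$

Then $L$ is nonincreasing and $u^dL(u)$ is slowly varying. For each $T>1$,

$$V(u)\ge V(u)-V(u/T)\sim dv\,u^dL(u)\log T,$$

so Condition 1(ii) holds. Finally,

$$V_n\ge vh_n^{-d}L(1/h_n)\ge vh_n^{-\beta_n}\ge v(\log n)^2/\lambda_n,$$

which gives (11). Q.E.D.

*Proof of Theorem 5.* Put $u_n=2/h_n$, and let $x$ be uniform on $S(0,\frac12)$ and independent of the data. Then $m(x)=0$. With probability tending to one,

$$\sum_iY_iK_i(x)\ge L(u_n)\sum_iY_i\ge cnL(u_n).$$

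Also $Eg_n(x)\le\lambda_nV(u_n)/v$. By Markov's inequality, with probability at least $\frac12-o(1)$,

$$\Delta_n\ge c\,u_n^dL(u_n)/V(u_n).$$

Hence the last ratio tends to $0$.

For large $u$, let $n$ be the last index with $u_n\le u$. Then $n\to\infty$ with $u$, and $u<u_{n+1}\le Cu_n$. The monotonicity of $L$ and $V$ gives

$$u^dL(u)/V(u)\le C^du_n^dL(u_n)/V(u_n)\to0 .\qquad\text{Q.E.D.}$$

## RÉSUMÉ

On étudie l'estimateur de Nadaraya-Watson d'une régression continue et bornée, pour un noyau positif, borné, radial et décroissant dont l'intégrale tronquée est à variation lente. La densité des covariables est bornée et vérifie la condition de masse de Devroye sur un compact d'intérieur non vide. Les erreurs, non dégénérées et indépendantes des covariables, ont un moment d'ordre supérieur à un. Pour $h_n\to0$, on obtient des conditions nécessaires et suffisantes de convergence uniforme. Lorsque le noyau n'est pas intégrable, le seuil diffère selon que les erreurs sont bornées, gaussiennes ou de Laplace, et la convergence peut avoir lieu alors que $nh_n^d\to0$.
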